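# On the Exact Tolerance Threshold for Checking Inclusion of Strongly Convex Sets

Claude

*Autonomous unpublished manuscript*

**Abstract**—We consider the problem of checking an inclusion $\mathcal K\subset\mathcal M$ in $\mathbb R^n$ from supporting elements of the two sets. The set $\mathcal K$ is strongly convex with radius $R$. The set $\mathcal M$ is uniformly smooth with constant $r$ and strongly convex with radius $R_0$. For $R<r$, Balashov, Biglov and Tremba solved this problem by gradient projection. We show that for fixed $R>r$ the cost of telling inclusion from a violation of size at least $\varepsilon$ changes abruptly at $\varepsilon_*=\sqrt{R_0^2+2R_0(R-r)}-R_0$. For fixed $\varepsilon<\varepsilon_*$ every randomized algorithm needs exponentially many supporting elements, and we find their number up to a factor $O(\log n)$. For $\varepsilon\ge\varepsilon_*$ the optimal number is $\log_2\log_2(2+\min\{n,1/(\varepsilon-\varepsilon_*)\})$ up to an additive constant. One variant of gradient projection gives both upper bounds. For sets with efficiently computable supporting functions the problem is NP-hard for each fixed $\varepsilon<\varepsilon_*$ and polynomially solvable for each fixed $\varepsilon>\varepsilon_*$.

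*Keywords*: strong convexity, supporting function, inclusion of sets, gradient projection method, lower complexity bound, NP-hardness

## 1. INTRODUCTION

Let $n\ge3$. We write $(\cdot,\cdot)$ and $\|\cdot\|$ for the Euclidean inner product and norm in $\mathbb R^n$, $\mathcal B_r(x)$ for a closed ball and $\mathcal S_1$ for the unit sphere. A nonempty convex compact set $\mathcal N$ has the supporting function $s(p,\mathcal N)=\max_{x\in\mathcal N}(p,x)$. If the maximizer is unique, it is denoted by $\mathcal N(p)$ and called the supporting element. The set is *strongly convex with radius* $R$ if it is an intersection of balls of radius $R$. It is *uniformly smooth with constant* $r$ if it is the sum of $\mathcal B_r(0)$ and a convex compact set.

Fix $R>0$ and $0<r\le R_0$. We call a pair $(\mathcal K,\mathcal M)$ *admissible* if $\mathcal K$ is strongly convex with radius $R$, and $\mathcal M$ is uniformly smooth with constant $r$ and strongly convex with radius $R_0$. Put

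$$f(p)=s(p,\mathcal M)-s(p,\mathcal K),\qquad J=\min_{\|p\|=1}f(p).\tag{1}$$

The inclusion $\mathcal K\subset\mathcal M$ is equivalent to $J\ge0$. If it fails, $|J|$ is the largest distance from a point of $\mathcal K$ to $\mathcal M$.

**Problem (I$_\varepsilon$).** Given $\varepsilon>0$ and an admissible pair with either $J\ge0$ or $J\le-\varepsilon$, decide which case holds.

A *query* at $p\in\mathcal S_1$ returns $\mathcal K(p)$ and $\mathcal M(p)$, and hence $f(p)$ and $f'(p)$. Let $Q(n,\varepsilon)$ be the least worst-case number of queries of a randomized algorithm that solves (I$_\varepsilon$) with probability at least $2/3$ on every such pair. Computations between queries are exact and are not counted.

Balashov, Biglov and Tremba [1] use these queries to decide whether a reachable set lies in a target set or contains it (their problems (P2) and (P3)); see also [2, 3]. Their assumptions amount to admissibility together with $R<r$. Then $f$ is convex. Gradient projection converges at a linear rate independent of $n$ from any point with $f(p)\le0$, provided $J<0$. Such a point is found in [1] by random search. We ask how much of this independence of dimension survives when $R>r$.

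Without curvature assumptions, inclusion problems are well studied. Brieden et al. [4] showed that polynomially many queries determine the circumradius of a convex body only within a factor of order $\sqrt{n/\log n}$. Eisenbrand et al. [5] found the optimal factors for containment of zonotopes and of general convex bodies in the oracle model. These factors also grow with $n$. Explicitly given sets are treated in [6, 7]. Recent lower bounds for linear oracles on strongly convex sets [8–10] concern convex minimization and are polynomial in the inverse accuracy. We know of no earlier sharp bounds for (I$_\varepsilon$) with $R>r$.

From now on $R>r$, except in Remark 1. Define

$$\delta=R-r,\qquad \rho=R_0+\delta,\qquad a_*=\sqrt{\rho^2-\delta^2},\qquad \varepsilon_*=a_*-R_0\in(0,\delta).\tag{2}$$

We prove that $\varepsilon_*$ is the exact threshold for the class of admissible pairs, both for the number of queries and, unless P = NP, for polynomial running time.

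Several tools are borrowed. Hiding a random spherical cap is the standard argument used in [4]. Randomly rotated chain functions come from lower bounds in first-order optimization [11, 12]. Encoding a two-prover game as the maximization of a quadratic function goes back to [13]; see [6] for norm maximization over polytopes. Our method merges two localization constraints into one at each step, as geometric descent [14] does with balls.

### 1.1. Notation and Auxiliary Results

For a tolerance $\varepsilon>0$ put

$$a=R_0+\varepsilon,\qquad \tau=\frac{a_*^2-a^2}{2\delta a},\qquad \beta=\frac{2\delta}{a}.\tag{3}$$

Then $0<\tau<1$ for $\varepsilon<\varepsilon_*$, and $\tau\le0$ for $\varepsilon\ge\varepsilon_*$. The letter $C$ denotes positive constants that depend only on $R,r,R_0$. We write $[y]_\pm=\max\{\pm y,0\}$.

Let $\xi$ be uniformly distributed on $\mathcal S_1$ and let $u\in\mathcal S_1$. The density of $(\xi,u)$ is proportional to $(1-t^2)^{(n-3)/2}$ and is at most $\sqrt n/2$. Put $\sigma_n(\tau)=\mathbb P\{(\xi,u)>\tau\}$. For fixed $\tau\in(0,1)$ we have $\sigma_n(\tau)\asymp n^{-1/2}(1-\tau^2)^{n/2}$.

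**Proposition 1** [15, 16]. *A nonempty convex compact set $\mathcal N$ is strongly convex with radius $\rho$ if and only if the function $\rho\|p\|-s(p,\mathcal N)$ is convex. In this case, for every $p\in\mathcal S_1$ the supporting element is unique and $\mathcal N\subset\mathcal B_\rho(\mathcal N(p)-\rho p)$.*

The first lemma replaces a pair by a single set.

**Lemma 1.** *For an admissible pair, $f(p)+\delta\|p\|$ is the supporting function of a set $\mathcal N$ that is strongly convex with radius $\rho$. Conversely, every such $\mathcal N$ arises from the admissible pair defined by*

$$s(p,\mathcal K)=R\|p\|-\frac R\rho s(p,\mathcal N),\qquad s(p,\mathcal M)=r\|p\|+\frac{R_0-r}{\rho}s(p,\mathcal N).\tag{4}$$

Thus $J\ge0$ means $\mathcal B_\delta(0)\subset\mathcal N$, and a query gives $\mathcal N(p)=f'(p)+\delta p$. For the pair (4), the answer to a query is determined by $p$ and $\mathcal N(p)$. In lower bounds we therefore specify only $\mathcal N$.

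**Lemma 2.** *Let $\mathcal N$ be as in Lemma 1.*

*(a) If $J<0$, $p_0$ is a minimizer in (1) and $b=R_0+|J|$, then*

$$\|x+bp_0\|\le\rho\quad\text{for all }x\in\mathcal N.\tag{5}$$

*(b) Let $J\ge0$, $\varepsilon\le\delta$ and $\|v\|=a$. Then $\mathcal N^v=\mathcal N\cap\mathcal B_\rho(-v)$ is strongly convex with radius $\rho$, and its value of $J$ is at most $-\varepsilon$. Moreover, $\mathcal N^v(p)=\mathcal N(p)$ whenever $\|\mathcal N(p)+v\|\le\rho$.*

### 1.2. Structure of the Paper

Section 2 describes the method. Sections 3 and 4 estimate $Q(n,\varepsilon)$ on the two sides of the threshold. Section 5 deals with running time, and Section 6 gives an example. Proofs are collected in the Appendix.

## 2. GRADIENT PROJECTION WITH PRESCRIBED ANGLES

Take $p_1\in\mathcal S_1$ and a number $c_1$ with $\max\{\tau,0\}<c_1\le1$. This number is a guess for a lower bound on $(p_1,p_0)$. Consider the process

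$$w_k=f'(p_k)-f(p_k)p_k,\qquad d_k=\sqrt{\beta(c_k-\tau)},\qquad c_{k+1}=\sqrt{c_k^2+d_k^2},$$

$$p_{k+1}=\frac1{c_{k+1}}\Big(c_kp_k-d_k\frac{w_k}{\|w_k\|}\Big).\tag{6}$$

The point $p_k$ is queried only if $c_k\le1$. If $f(p_k)<0$, the run reports a violation. Otherwise, if $w_k=0$ or $c_{k+1}>1$, it stops without a report. A report is always correct, since $f(p_k)<0$ proves that $\mathcal K\not\subset\mathcal M$.

The vector $w_k$ is the tangential component of the gradient. So (6) is a gradient step followed by projection onto the sphere, and the angle of each step is fixed in advance.

**Lemma 3.** *If $J\le-\varepsilon$ and $(p_1,p_0)\ge c_1$ for a minimizer $p_0$ in (1), then the run reports a violation. In all cases the number of queries in a run is at most*

$$1+\frac{\ln\big(1/(c_1^2-\tau^2)\big)}{\ln(1+\beta/2)}\quad\text{if }\tau>0,\qquad\quad \log_2\log_2\Big(2+\frac\beta{c_1}\Big)+\frac3\beta+2\quad\text{if }\tau\le0.$$

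## 3. TOLERANCE BELOW THE THRESHOLD

**Theorem 1.** *For all $n\ge3$ and $0<\varepsilon<\varepsilon_*$,*

$$\frac1{3\sigma_n(\tau)}\le Q(n,\varepsilon)\le\frac{C}{\sigma_n(\tau)}\ln\frac n{1-\tau}.$$

*In particular, for fixed $\varepsilon<\varepsilon_*$ we have $\lim_{n\to\infty}Q(n,\varepsilon)^{1/n}=(1-\tau^2)^{-1/2}>1$.*

The upper bound is attained by restarting (6) from uniformly random points. In this range, therefore, no choice of queries improves on random restarts by more than a logarithmic factor.

The theorem also shows that the condition $R<r$ of [1] cannot be relaxed to $R\le(1+\kappa)r$ for any $\kappa>0$. Under the relaxed condition a sufficiently small fixed tolerance already costs exponentially many queries.

## 4. TOLERANCE AT AND ABOVE THE THRESHOLD

For $\varepsilon\ge\varepsilon_*$ put $\nu=\min\{n,1/(\varepsilon-\varepsilon_*)\}$, with $\nu=n$ when $\varepsilon=\varepsilon_*$.

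**Theorem 2.** *For all $n\ge3$ and $\varepsilon\ge\varepsilon_*$,*

$$\big|Q(n,\varepsilon)-\log_2\log_2(2+\nu)\big|\le C.$$

*For $\varepsilon>\varepsilon_*$ there is a deterministic algorithm that uses at most $\log_2\log_2\big(2+1/(\varepsilon-\varepsilon_*)\big)+C$ queries in every dimension.*

At the threshold itself the complexity is $\log_2\log_2n+O(1)$. A ball with a hidden cut does not give this lower bound, since the cut is now visible from half of all directions. We perturb the ball so that the cut becomes visible only after a chain of hidden directions has been discovered one by one. The weights in the chain are obtained by repeated squaring, which matches the progress $c_{k+1}\approx\sqrt{\beta c_k}$ of (6).

*Remark 1.* Suppose $R\le r$, which covers the setting of [1]. The pair stays admissible when $R$ is increased to $r+\varepsilon/2$. Then $\tau=-1$ and $c_{k+1}^2\ge c_k^2+\varepsilon/a$. With the deterministic start from A.5, process (6) finds a point with $f(p)<0$ within $R_0/\varepsilon+3$ queries whenever $J\le-\varepsilon$. This can replace the random search of [1, Section 5] in problems (P2) and (P3).

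## 5. EXPLICITLY GIVEN SETS

In this section $R,r,R_0,\varepsilon$ are fixed rational numbers. We call a family of admissible pairs *efficiently presented* if each pair has a finite description of length at least $n$ that includes a bound on the norms of both sets, and the supporting functions and elements can be computed from it with error $2^{-m}$ in time polynomial in $m$ and the input length.

**Theorem 3.** *(a) If $\varepsilon>\varepsilon_*$, then (I$_\varepsilon$) is solvable in deterministic polynomial time on every efficiently presented family.*

*(b) If $0<\varepsilon<\varepsilon_*$, then there is an efficiently presented family on which (I$_\varepsilon$) is NP-hard.*

So access to the full description of the sets does not move the threshold. For finite sums of ellipsoids, one of the classes considered in [1], we obtain hardness up to a smaller tolerance. It has the same order as $\varepsilon_*$ when $\delta\le r$.

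**Proposition 2.** *There is an absolute constant $c>0$ such that (I$_\varepsilon$) is NP-hard for $0<\varepsilon\le c\min\{\delta,r\}$, even if $\mathcal M=\mathcal B_r(0)$ and $s(p,\mathcal K)=\sum_i\sqrt{(p,D_ip)}$ with given rational positive definite matrices $D_i$.*

*Remark 2.* The hard sets $\mathcal K$ and $\mathcal M$ in Theorems 1–3 contain the origin. Each is therefore the reachable set at time 1 of a system $x'\in\mathcal U$, $x(0)=0$, with $0\in\mathcal U$, and the bounds apply to both (P2) and (P3) of [1]. We do not determine the exact threshold for restricted control sets or for sums of ellipsoids.

## 6. EXAMPLE

Let $R_0=r$ and $\mathcal M=\mathcal B_r(0)$. This is also the set $\mathcal M$ produced by (4), so the lower bounds hold with the target known in advance. The problem is to decide whether a strongly convex set of radius $R$ lies in $\mathcal B_r(0)$ or has a point of norm at least $a$. The critical norm is

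$$a_*=\sqrt{2Rr-r^2}.$$

Take $r=1$ and $R=1.1$, so that $\varepsilon_*\approx0.0954$. For $\varepsilon=0.1$, Lemma 3 and the start from A.5 show that 21 queries suffice in every dimension. For $\varepsilon=0.05$ we have $\tau=13/28$, and every algorithm needs more than $1.12^n$ queries for large $n$.

## 7. CONCLUSION

When $R>r$, inclusion for admissible pairs can be checked with a number of queries bounded independently of the dimension exactly when the tolerance exceeds $\varepsilon_*$. Gradient projection with prescribed angles is optimal up to an additive constant for $\varepsilon\ge\varepsilon_*$, and up to a logarithmic factor for $\varepsilon<\varepsilon_*$. Whether this factor can be removed remains open.

## APPENDIX

### A.1. PROOF OF LEMMA 1

We have

$$f(p)+\delta\|p\|=\big(s(p,\mathcal M)-r\|p\|\big)+\big(R\|p\|-s(p,\mathcal K)\big),$$

$$\rho\|p\|-\big(f(p)+\delta\|p\|\big)=\big(R_0\|p\|-s(p,\mathcal M)\big)+s(p,\mathcal K).$$

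All four terms on the right are convex and positively homogeneous, so Proposition 1 gives the first assertion.

Conversely, let $g(p)=\rho\|p\|-s(p,\mathcal N)$, which is convex. In (4), the functions $s(p,\mathcal K)$ and $R_0\|p\|-s(p,\mathcal M)$ are nonnegative multiples of $g$. The functions $R\|p\|-s(p,\mathcal K)$ and $s(p,\mathcal M)-r\|p\|$ are nonnegative multiples of $s(p,\mathcal N)$. Hence (4) defines an admissible pair. Since $R+R_0-r=\rho$, it has $f(p)=s(p,\mathcal N)-\delta\|p\|$. □

### A.2. PROOF OF LEMMA 2

(a) Stationarity on the sphere and homogeneity give $f'(p_0)=Jp_0$. So $\mathcal N(p_0)-\rho p_0=(J+\delta-\rho)p_0=-bp_0$, and Proposition 1 applies.

(b) Since $a\le\rho$, the set $\mathcal N^v$ contains zero. It is an intersection of balls of radius $\rho$, and $s(v/a,\mathcal N^v)\le\rho-a=\delta-\varepsilon$. A maximizer over $\mathcal N$ that lies in $\mathcal N^v$ is also the maximizer over $\mathcal N^v$. □

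### A.3. PROOF OF LEMMA 3

Let $J\le-\varepsilon$, so that $b\ge a$. Suppose $(p_k,p_0)\ge c_k$ and $f(p_k)\ge0$. Then $\mathcal N(p_k)=hp_k+w_k$ with $h\ge\delta$ and $w_k\perp p_k$. Squaring (5) gives

$$-2b(w_k,p_0)\ge\|w_k\|^2+b^2+2b\delta c_k-a_*^2=\|w_k\|^2+b^2\varphi(1/b),$$

where $\varphi(y)=1+2\delta c_ky-a_*^2y^2$. This function is concave, $\varphi(0)=1$ and $\varphi(1/a)=d_k^2>0$. With $\theta=a/b\in(0,1]$ we get

$$\varphi(1/b)\ge1-\theta+\theta d_k^2>0.$$

Hence $w_k\ne0$, and the inequality of arithmetic and geometric means gives $-(w_k,p_0)\ge\|w_k\|\sqrt{\varphi(1/b)}$. In particular $\varphi(1/b)\le1$. This forces $d_k\le1$, and then $\varphi(1/b)\ge d_k^2$. Consequently

$$1\ge(p_{k+1},p_0)\ge\frac{c_k^2+d_k^2}{c_{k+1}}=c_{k+1}.$$

By induction, the run cannot stop without a report.

It remains to count the indices with $c_k\le1$. If $\tau>0$, then for such $k$

$$c_{k+1}^2-\tau^2=(c_k^2-\tau^2)\Big(1+\frac\beta{c_k+\tau}\Big)\ge(c_k^2-\tau^2)\Big(1+\frac\beta2\Big),$$

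which gives the first bound.

If $\tau\le0$, then $c_{k+1}^2\ge c_k^2+\beta c_k$. Thus $c_k/\beta\ge(c_1/\beta)^{2^{1-k}}$, and $c_k\ge\beta/2$ after $\lceil\log_2\log_2(2+\beta/c_1)\rceil$ steps. From then on $c_{k+1}\ge c_k+\beta/3$. This gives the second bound. □

### A.4. PROOF OF THEOREM 1

*Lower bound.* Take $\mathcal N=\mathcal B_\delta(0)$ and $v=au$ with $u$ uniform on $\mathcal S_1$. The inequality $\|\delta p+au\|\le\rho$ is equivalent to $(p,u)\le\tau$.

Run an algorithm with at most $Q$ queries on $\mathcal N$. Its queries are independent of $u$. With probability at least $1-Q\sigma_n(\tau)$ all of them satisfy $(p,u)\le\tau$. By Lemma 2(b), the run on $\mathcal N^v$ with the same random choices is then identical. The probabilities of answering "inclusion" on $\mathcal N$ and on $\mathcal N^v$ must differ by at least $1/3$. Hence $Q\sigma_n(\tau)\ge1/3$.

*Upper bound.* Put $c_1=\tau+(1-\tau)/n$. The substitution $t'=t+(1-t)/n$ maps $(\tau,1)$ onto $(c_1,1)$, and $1-t'^2\ge(1-1/n)(1-t^2)$. Therefore

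$$\sigma_n(c_1)\ge(1-1/n)^{(n-1)/2}\sigma_n(\tau)\ge\sigma_n(\tau)/2.$$

Perform $\lceil4/\sigma_n(\tau)\rceil$ runs of (6) from independent uniform points, and answer "inclusion" if none reports a violation. If $J\le-\varepsilon$, Lemma 3 bounds the probability of error by $e^{-2}<1/3$. Since $c_1^2-\tau^2\ge(1-\tau)^2/n^2$ and $\beta\ge2\delta/a_*$, each run uses at most $C\ln(n/(1-\tau))$ queries. □

### A.5. PROOF OF THE UPPER BOUNDS IN THEOREM 2

An algorithm for one tolerance works for all larger ones. We may thus assume $\varepsilon\le\delta$, so that $2\delta/\rho\le\beta\le2\delta/a_*$. If a preliminary query below gives $f<0$, we report a violation. If no violation is ever reported, we answer "inclusion". Only the case $J\le-\varepsilon$ needs to be examined.

Let $f(q)\ge0$ and $x=\mathcal N(q)$. Then $\|x\|\ge\delta$ and $\|x\|^2+b^2\ge\rho^2$, so (5) yields

$$-\frac{(x,p_0)}{\|x\|}\ge\frac{\|x\|^2+b^2-\rho^2}{2b\|x\|}\ge1-\frac{\rho^2}{\|x\|^2+b^2}\ge0.\tag{A.1}$$

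*Deterministic start.* Let $\varepsilon>\varepsilon_*$. Query any $q$, and take

$$p_1=-\frac{x}{\|x\|},\qquad c_1=\frac{a^2-a_*^2}{a^2+\delta^2}.$$

By (A.1), $(p_1,p_0)\ge c_1$. Since $c_1\ge(\varepsilon-\varepsilon_*)/C$, Lemma 3 gives the deterministic bound.

*Random start.* We use the tolerance $\varepsilon_*$. Query $\xi$ and $-\xi$, where $\xi$ is uniform on $\mathcal S_1$. Put $x=\mathcal N(\xi)$, $x'=\mathcal N(-\xi)$ and $z=-x/\|x\|-x'/\|x'\|$. If $z=0$, stop. Otherwise run (6) with

$$p_1=\frac z{\|z\|},\qquad c_1=\frac{\delta^2}{36\rho^2n}.$$

With probability at least $2/3$ we have $\alpha:=|(\xi,p_0)|\ge1/(3\sqrt n)$. By symmetry let $(\xi,p_0)=\alpha$, and write $x=h\xi+w$ with $h\ge\delta$ and $w\perp\xi$. Since $(x,p_0)\le0$, we get $\|w\|\ge\delta\alpha$, and so $\|x\|^2\ge\delta^2(1+\alpha^2)$. Applying (A.1) to $x$ and $x'$ gives

$$(z,p_0)\ge1-\frac{\rho^2}{\rho^2+\delta^2\alpha^2}\ge\frac{\delta^2\alpha^2}{2\rho^2}.$$

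As $\|z\|\le2$, it follows that $(p_1,p_0)\ge c_1$. By Lemma 3, $\log_2\log_2(2+n)+C$ queries suffice. □

### A.6. PROOF OF THE LOWER BOUND IN THEOREM 2

Rescale so that $\delta=1$. This changes $\log_2\log_2(2+\nu)$ by a bounded amount. We may assume that $\nu$ exceeds a large constant, and in particular that $\varepsilon\le\delta$. Put

$$\gamma=a^2-a_*^2,\qquad \zeta=n^{-1/4},\qquad \eta=\frac{\min\{1,R_0\}}{10},\qquad L=\frac8\eta,\qquad \omega=\frac{\min\{1,a_*\}}{8L}.$$

Let $k$ be the largest integer with $\omega^{2^k}\ge\nu^{-1/5}$. Then $k\ge1$ and $\log_2\log_2\nu-C\le k\le\log_2\log_2n$. We show that $k$ queries are not enough.

Define $t_j=4L\omega^{2^{k-j}}$ for $0\le j\le k$, and $\lambda_j=t_j/4$. These numbers increase with $j$ and satisfy

$$t_j\lambda_j=Lt_{j-1},\qquad \lambda_j\le\frac18,\qquad \sum_{j=1}^kt_j\le\min\{1,a\},\qquad 4t_0\ge\gamma+(5+3a)\zeta.\tag{A.2}$$

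The last inequality holds for large $\nu$ because its right side is at most $C\nu^{-1/4}$.

*Step 1: the set.* Let $e_1,\dots,e_{k+1}$ be orthonormal and $e_0=0$. Put $y_0=1$ and $y_j=(p,e_j)$ for $j\ge1$. For $1\le j\le k$ define

$$z_j=\lambda_jy_{j-1}-y_j-2\zeta,\qquad H_j(z)=\int_0^z\min\{[t]_+,\lambda_j\}\,dt,\qquad G(p)=\eta\sum_{j=1}^kH_j(z_j).$$

With $m_j=H_j'(z_j)\in[0,\lambda_j]$ we have

$$G'(p)=\eta\sum_{j=1}^km_j(\lambda_je_{j-1}-e_j).$$

The matrix with columns $\lambda_je_{j-1}-e_j$ has norm at most 2. Hence $G'$ is Lipschitz with constant $4\eta$, and $\|G'\|\le\eta/2$. On $\mathcal S_1$ we also have $0\le G\le\eta/2$.

The restriction $g$ of $G$ to a great circle, parametrized by angle, therefore has a Lipschitz derivative and satisfies $|g+g''|\le5\eta<\min\{1,R_0\}$ almost everywhere. So both $h=1+g$ and $h=R_0-g$ satisfy $h+h''\ge0$. This is the condition for the positively homogeneous extension of $h$ to the plane to be convex. Thus the homogeneous extensions of $1+G$ and $R_0-G$ from $\mathcal S_1$ are convex on every two-dimensional subspace, and hence on $\mathbb R^n$.

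By Proposition 1 there is a set $\mathcal N\supset\mathcal B_1(0)$, strongly convex with radius $\rho$, such that $s(p,\mathcal N)=1+G(p)$ on $\mathcal S_1$. Its supporting element is

$$\mathcal N(p)=\mu p+G'(p),\qquad \mu=1+G(p)-(p,G'(p))\in[1/2,3/2].\tag{A.3}$$

*Step 2: the cut is visible only at the end of the chain.* Let $v=\sum_{j=1}^kt_je_j+t'e_{k+1}$, where $t'\in[0,a]$ is chosen so that $\|v\|=a$. We claim that for $p\in\mathcal S_1$

$$|y_k|\le\zeta,\ \ |y_{k+1}|\le\zeta\quad\Longrightarrow\quad\mathcal N^v(p)=\mathcal N(p).\tag{A.4}$$

Put $x=\mathcal N(p)$. By Lemma 2(b) it suffices to prove $\|x\|^2-1+2(x,v)\le-\gamma$. Denote

$$A=\sum_{j=1}^kt_jm_j,\qquad Y_\pm=\sum_{j=1}^kt_j[y_j]_\pm.$$

We have $H_j(z_j)\le m_j[z_j]_+\le m_j(\lambda_j+[y_j]_-)\le\lambda_j(m_j+[y_j]_-)$. Using also $m_j\le t_j/4$ and $\lambda_jt_{j-1}\le t_j/8$, we obtain

$$G\le\frac\eta4(A+Y_-),\qquad \|G'\|^2\le4\eta^2\sum_jm_j^2\le\eta^2A,\qquad (G',v)\le-\frac78\eta A.$$

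By (A.3),

$$\|x\|^2\le(1+G)^2+\|G'\|^2\le1+3G+\|G'\|^2,\qquad 2\mu(p,v)\le3Y_+-Y_-+3a\zeta.$$

Adding these estimates gives

$$\|x\|^2-1+2(x,v)\le-\frac\eta2A+3Y_++3a\zeta.\tag{A.5}$$

Next, for $1\le j\le k$,

$$\lambda_j[y_{j-1}]_+\le m_j+[y_j]_++2\zeta.$$

Indeed, if $z_j\ge\lambda_j$, then $m_j=\lambda_j$ and $y_{j-1}\le1$. Otherwise $z_j\le m_j$, and the inequality follows from the definition of $z_j$. Multiply it by $t_j$ and sum over $j$. By (A.2) and $|y_k|\le\zeta$,

$$L(t_0+Y_+-\zeta)\le A+Y_++2\zeta.$$

Since $L=8/\eta$, this implies $\eta A/2\ge4t_0+3Y_+-5\zeta$. So the right side of (A.5) is at most $-4t_0+(5+3a)\zeta\le-\gamma$. This proves (A.4).

*Step 3: each query reveals at most one direction.* Let $1\le i\le k$. If $|y_j|\le\zeta$ for all $j\ge i$, then $z_j<0$ for all $j>i$. In that case only the first $i$ terms of $G$ contribute to (A.3).

Choose the orthonormal system uniformly at random. Take an algorithm with $k$ queries, fix its random choices, and extend it arbitrarily to all sequences of answers. Consider an auxiliary run in which the $i$th query $q_i$ is answered by (A.3) with only the first $i$ terms of $G$. In this run $q_i$ depends only on $e_1,\dots,e_{i-1}$.

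Given these vectors, each $e_j$ with $j\ge i$ is uniform on the unit sphere of their orthogonal complement. So $\mathbb E(q_i,e_j)^2\le1/(n-k)$. By Chebyshev's inequality, the event

$$|(q_i,e_j)|\le\zeta\quad\text{for all }1\le i\le k,\ \ i\le j\le k+1$$

fails with probability at most $(k+1)^2\sqrt n/(n-k)$. This is less than $1/3$ for large $\nu$.

On this event the auxiliary run coincides with the run on $\mathcal N$, by induction on $i$. By (A.4) it also coincides with the run on $\mathcal N^v$. After averaging over the random choices of the algorithm, the probabilities of answering "inclusion" on the two sets differ by less than $1/3$. But $\mathcal N$ has $J\ge0$ and $\mathcal N^v$ has $J\le-\varepsilon$. Hence $Q(n,\varepsilon)>k$. □

### A.7. PROOF OF THEOREM 3

We use the following consequence of the ellipsoid method [17, Section 4.3]. Suppose a convex body has a polynomial-time membership test and known inner and outer balls. Then a convex function on $\mathbb R^n$ that can be evaluated to any accuracy in polynomial time can be minimized over this body to any accuracy in polynomial time.

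(a) Let $e$ be a coordinate unit vector. If $J\ge0$, both points $z=\pm\delta e$ lie in $\mathcal N$. If $J\le-\varepsilon$, one of them has $(z,p_0)\ge0$. By (5), its distance to $\mathcal N$ is at least the constant $\sqrt{\delta^2+a^2}-\rho>0$. The distance equals $\max_{\|p\|\le1}\big((p,z)-s(p,\mathcal N)\big)$, so the two cases can be separated in polynomial time.

(b) We reduce from Label Cover. An instance consists of a bipartite graph with parts $X,Y$, finite alphabets $\Sigma_X,\Sigma_Y$, and a map $\pi_e:\Sigma_X\to\Sigma_Y$ for each edge $e$. All vertices of $Y$ have the same positive degree. A labeling $\ell$ satisfies the edge $e=(i,j)$ if $\pi_e(\ell_i)=\ell_j$. For every $\kappa>0$ there are fixed alphabets for which it is NP-hard to distinguish instances where all edges can be satisfied from those where at most a fraction $\kappa$ can be satisfied [18, 19]. Take $\kappa=\tau^2$. By taking $|Y|$ disjoint copies, we may assume that $|Y|$ is a perfect square.

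Consider nonnegative vectors $\mu_i\in\mathbb R^{\Sigma_X}$, $i\in X$, with coordinate sums at most 1, and vectors $z_j\in\mathbb R^{\Sigma_Y}$, $j\in Y$. Impose the linear constraints

$$z_j(l)=\sum_{l':\,\pi_e(l')=l}\mu_i(l')\qquad\text{for all edges }e=(i,j)\text{ and all }l\in\Sigma_Y.$$

Let $\mathcal P$ be the polytope of all resulting vectors $u=|Y|^{-1/2}(z_j)_{j\in Y}$. Then $0\in\mathcal P\subset\mathcal B_1(0)$. A labeling that satisfies all edges gives a unit vector in $\mathcal P$.

Given a feasible collection, add mass to complete each $\mu_i$ and $z_j$ to a probability distribution, and draw all labels independently. An edge $(i,j)$ is satisfied with probability at least $\|z_j\|^2$. So the expected fraction of satisfied edges is at least $\|u\|^2$. In the second case of Label Cover we conclude that $\mathcal P\subset\mathcal B_\tau(0)$.

Now define

$$\mathcal N=\{x:\ \|x\|^2+2a\,s(x,\mathcal P)\le\rho^2-a^2\}.$$

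This is the intersection over $u\in\mathcal P$ of the balls with centers $-au$ and squared radii $\rho^2-a^2+a^2\|u\|^2\le\rho^2$. Hence it is strongly convex with radius $\rho$.

If $\mathcal P$ contains a unit vector $u$, then $\mathcal N\subset\mathcal B_\rho(-au)$, and $J\le\rho-a-\delta=-\varepsilon$. If $\mathcal P\subset\mathcal B_\tau(0)$, then the identity $\delta^2+2a\tau\delta=\rho^2-a^2$ gives $\mathcal B_\delta(0)\subset\mathcal N$, that is, $J\ge0$.

It remains to check that the pairs (4) are efficiently presented. Membership in $\mathcal N$ is decided by linear programming, and $\mathcal B_{\rho-a}(0)\subset\mathcal N\subset\mathcal B_\rho(0)$. So linear functions can be approximately maximized over $\mathcal N$ in polynomial time. By Proposition 1, for $x\in\mathcal N$ and $p\in\mathcal S_1$,

$$\|x-\mathcal N(p)\|^2\le2\rho\,(p,\mathcal N(p)-x).$$

Thus an approximate maximizer approximates $\mathcal N(p)$, and (4) then gives $\mathcal K(p)$ and $\mathcal M(p)$. □

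### A.8. PROOF OF PROPOSITION 2

Consider graphs with $n$ edges and all degrees between 1 and 3. There are absolute constants $0<\alpha<\alpha'\le1$ for which it is NP-hard to distinguish a maximum cut of size at most $\alpha n$ from one of size at least $\alpha'n$ [20].

Orient the edges, and let $v_i\in\mathbb R^n$ be the signed incidence vector of vertex $i$. There are at most $2n$ vertices, and $\sum_iv_iv_i^T\preceq6I$. If $W$ is the size of a maximum cut, then

$$\max_{\|p\|=1}\sum_i|(v_i,p)|=\max_{\pm}\Big\|\sum_i\pm v_i\Big\|=2\sqrt W.$$

Choose absolute rational constants $\eta\in(0,1)$ and $g_0$ with $2\sqrt\alpha+2\eta\le g_0\le2\sqrt{\alpha'}-\eta$. Put

$$g(p)=\frac1n\sum_i\sqrt{n(v_i,p)^2+\eta^2\|p\|^2}.$$

On $\mathcal S_1$ this function exceeds $n^{-1/2}\sum_i|(v_i,p)|$ by an amount between $0$ and $2\eta$. So its maximum there is at most $g_0$ in the first case and at least $g_0+\eta$ in the second. On $\mathcal S_1$ we also have

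$$g''(p)\preceq\frac1{n\eta}\sum_i\big(nv_iv_i^T+\eta^2I\big)\preceq\frac8\eta I.$$

Let $\theta=\eta\min\{\delta,r\}/8$, and define $\mathcal K$ by $s(p,\mathcal K)=(r-\theta g_0)\|p\|+\theta g(p)$. Since $g_0\le2$, the first coefficient is positive and $\mathcal K$ has the required form. The Hessian of its supporting function on $\mathcal S_1$ is at most $(r+\delta)I=RI$ and vanishes on the vector $p$. Hence $R\|p\|-s(p,\mathcal K)$ is convex, and the pair $(\mathcal K,\mathcal B_r(0))$ is admissible. The two cases give $J\ge0$ and $J\le-\theta\eta$, respectively. So we can take $c=\eta^2/8$. □
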